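# How Nonlinear Must the Embedding Be? A Degree–Dimension Trade-off for Classifiers with Large Output Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2019) showed that embedding dimension $O(s^2\log K)$ suffices for perfect classification with $K$ labels, at most $s$ of which are relevant to any input. It is now known that unrestricted embedding functions need only $O(s\log K)$ dimensions, while linear ones need about $s^2$. We study the range in between, taking the input to be the label vector itself and the embedding function to be a polynomial of degree $r$. If $K\ge s^3$ and every score must lie within $1/3$ of its label, we prove that the least possible dimension is $s+s^2/r^2$, up to a factor $s^{o(1)}\log^2K$. For polynomially large $K$ in this range, near-linear dimension therefore becomes possible at degree $s^{1/2+o(1)}$ and no earlier. The upper bound comes from a new load-balancing embedding. For $K\ge s^6$, we also prove that dimension $\Omega((s/r^2)^{4/3})$ is necessary even if only the thresholded predictions must be correct, with no assumption on margins or norms.

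## 1 Introduction

An embedding-based classifier maps an input $\mathbf x$ to a vector $\phi(\mathbf x)\in\mathbb R^d$ and scores each of $K$ labels by an inner product $\phi(\mathbf x)^\top\mathbf v_i$. In extreme classification, $K$ is far larger than $d$, and each input has at most $s\ll K$ relevant labels. Whether the small dimension limits accuracy has long been debated.

Guo et al. [1] argued that it does not. Their Theorem 2.1 gives a perfect classifier with $d=O(s^2\log K)$ when $\phi$ may be any function, and they propose that a neural network play the role of this function. Their ablation study also finds that a nonlinear $\phi$ is more accurate than a linear one.

The function $\phi$ has two jobs in this argument. It must work out the relevant labels, and it must pack them into $d$ coordinates that a linear layer can read. The proof in [1] does the second job linearly, by adding label embeddings. Linear packing cannot avoid the factor $s^2$ [2], while unrestricted packing can [3]. We ask how much nonlinearity is needed to save a given amount of dimension.

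To isolate the second job, we give the model the label vector as its input. We measure nonlinearity by polynomial degree. A degree-$r$ embedding is a sum of freely chosen vectors, one for every set of at most $r$ active features. It thus covers all models that add up embeddings of feature crosses of order at most $r$, however many parameters they have.

**Contributions.** For this task we prove the following.

1. If $K\ge s^3$ and all scores are within $1/3$ of the labels, as in the proof of [1], then degree $r$ forces $d=\Omega(s+s^2/r^2)$.
2. This bound is attained at every degree up to a factor $s^{o(1)}\log^2K$. The factor is polylogarithmic when $r\le s^{1/2-\gamma}$ for a fixed $\gamma>0$.
3. If $K\ge s^6$, correct predictions alone force $d=\Omega((s/r^2)^{4/3})$. In this range, no embedding of constant degree reaches dimension $s^{1+o(1)}$, even with arbitrarily small margins.

### 1.1 Related Work

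Previous dimension bounds for this task concern the two extremes of expressivity.

**Linear embeddings** are used in the proof of [1]. Garg, Kleinberg and Peng [2] proved that they need $d=\Omega(s^2\log(K/s)/\log s)$ when $K$ exceeds a constant multiple of $s^3$, also for threshold readout. This is the closest earlier result. It applies Alon's rank bound [4] to the matrix of interferences between labels. We follow this plan with a Jacobian in place of that matrix. At $r=1$ their bound is stronger than ours.

**Unrestricted embeddings** achieve $d=2s+1$ if margins are ignored, by a construction of Alon, Frankl and Rödl [5]. Bangachev et al. [3] showed that $\Theta(s\log(K/s))$ dimensions are necessary and sufficient for a margin of optimal order. Wang et al. [6] point to the regime between averaged and unrestricted query embeddings but leave it unformalized. To our knowledge, the only earlier lower bounds that apply to our task for $r\ge2$ are those for unrestricted embeddings, which are at most of order $s\log K$.

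**Polynomial and hashing methods** supply our tools. Embeddings of bounded order appear in Janossy pooling [7], whose dimension has been studied for universal approximation with a nonlinear decoder [8]. Applying derivative inequalities to an averaged polynomial is the polynomial method of [9, 10]. Our construction borrows code concatenation from [11]. From Buhrman et al. [12] it borrows the idea of using expansion to shrink a set of troublesome labels repeatedly.

## 2 Discussion on the Expressivity of the Embedding

Let $\mathcal Y=\{\mathbf y\in\{0,1\}^K:\|\mathbf y\|_1\le s\}$, where $K\ge s$. A *model of degree $r\ge1$ and dimension $d$* consists of

- a map $\phi:\mathbb R^K\to\mathbb R^d$ whose coordinates are polynomials of degree at most $r$,
- label embeddings $\mathbf v_1,\dots,\mathbf v_K\in\mathbb R^d$, and
- thresholds $\tau_1,\dots,\tau_K\in\mathbb R$.

Its scores are $h_i(\mathbf y)=\phi(\mathbf y)^\top\mathbf v_i$. The model is *exact* if, for all $i$ and all $\mathbf y\in\mathcal Y$, we have $h_i(\mathbf y)\ge\tau_i$ precisely when $y_i=1$. The *spread* of an exact model measures how much the scores of irrelevant labels vary:

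$$\Lambda=\max_i\ \frac{\max\{\tau_i-h_i(\mathbf y):\mathbf y\in\mathcal Y,\ y_i=0\}}{\min\{\tau_i-h_i(\mathbf y):\mathbf y\in\mathcal Y,\ y_i=0\}}.$$

The model is *faithful* if $|h_i(\mathbf y)-y_i|\le\frac13$ for all $i$ and all $\mathbf y\in\mathcal Y$. This is the property established in the proof of [1, Theorem 2.1]. A faithful model is exact with $\tau_i=\frac23$ and has $\Lambda\le3$.

Throughout, $c$ and $C$ denote positive absolute constants, and $\log$ is the natural logarithm.

### 2.1 Limits of Low-Degree Embeddings

**Theorem 2.1.** *Every exact model of degree $r$, dimension $d$ and spread $\Lambda$ satisfies:*

1. *$d\ge s$.*
2. *$d\ge c\min\left\{\dfrac{s^2}{\Lambda r^2},\ \dfrac{K}{s\Lambda^2}\right\}$.*
3. *If $K\ge s^6$, then $d\ge c\,(s/r^2)^{4/3}$, whatever the value of $\Lambda$.*

Item 1 is the standard shattering bound. For item 2, we extend the scores to fractional label vectors and consider their Jacobian, which has rank at most $d$. Exactness makes its diagonal large. For constant $\Lambda$, Bernstein's inequality shows that the off-diagonal entries have root mean square $O(r/s)$ relative to the diagonal. The rank constraint requires this quantity to be $\Omega(1/\sqrt d)$.

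For item 3, we use low rank a second time. It yields a point at which many labels behave as if their spread were $O(\sqrt d)$. The proofs are in Appendix A.

The theorem also applies when the input is any linear function of $\mathbf y$, for example a sum of per-label feature vectors, because composing with a linear map does not raise the degree.

### 2.2 The Degree–Dimension Trade-off

Let $d_r(K,s)$ be the least dimension of a faithful model of degree $r$.

**Theorem 2.2.** *For all sufficiently large $s$, all $K\ge s^3$ and all $r\ge1$:*

1. *$d_r(K,s)\ge c\,(s+s^2/r^2)$.*
2. *$d_r(K,s)\le(s+s^2/r^2)\,\log^2K\cdot\exp\big(C\sqrt{\log s\,\log\log s}\big)$.*
3. *If $\gamma\in(0,\frac12)$, $s\ge s_0(\gamma)$ and $r\le s^{1/2-\gamma}$, then $d_r(K,s)\le(s^2/r^2)\,\log^2K\cdot(\log s)^{C/\gamma}$.*

*The models in items 2 and 3 have $\|\mathbf v_i\|_2=1$, and $\|\phi(\mathbf y)\|_2^2\le7s/6$ on $\mathcal Y$.*

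The proof is in Appendix C. When $s^3\le K\le\exp(s^{o(1)})$, the theorem reads

$$d_r(K,s)=\frac{s^{2+o(1)}}{\min\{r^2,s\}}.$$

As an illustration, consider networks of unlimited width in which each layer is a quadratic function of the previous one. With $D$ layers, they compute exactly the polynomials of degree at most $2^D$. In the above range of $K$, the depth needed for a faithful model of dimension $s^{1+o(1)}$ is therefore $(\frac12+o(1))\log_2s$.

## 3 Load-Balanced Embeddings

We now describe the construction. It spreads the relevant labels over buckets of load about $m$ and uses a linear embedding inside each bucket. About $s/m$ buckets of dimension $m^2$ give $d\approx sm$. To match the lower bound, we must balance the loads for every input using degree only about $\sqrt{s/m}$.

### 3.1 From Balanced Weights to Embeddings

Take maps $\kappa_1,\dots,\kappa_R:[K]\to[q]$. Label $j$ has $R$ *edges* $e=(j,\rho)$, and such an edge leads to the *bucket* $b(e)=(\rho,\kappa_\rho(j))$. Given weights on the edges, the *load* of a bucket is the total weight of the edges leading to it.

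We call polynomials $W_e(\mathbf y)$ *$M$-balanced* if, for every $\mathbf y\in\mathcal Y$, all loads are at most $M$ and

$$0\le W_{(j,\rho)}\le y_j,\qquad \frac1R\sum_{\rho}W_{(j,\rho)}\ge\frac56\,y_j. \tag{1}$$

As in [1], normalized random sign vectors give unit vectors $\mathbf c_1,\dots,\mathbf c_K$ of dimension $\lceil72M^2\log(2K^2)\rceil$ with $|\mathbf c_i^\top\mathbf c_j|\le\frac1{6M}$ for $i\ne j$. This follows from Hoeffding's inequality and a union bound. Let $\mathbf 1_b\in\mathbb R^{Rq}$ be the basis vector of bucket $b$, and set

$$\mathbf v_i=\frac1{\sqrt R}\sum_\rho\mathbf 1_{b(i,\rho)}\otimes\mathbf c_i,\qquad \phi(\mathbf y)=\frac1{\sqrt R}\sum_{j,\rho}W_{(j,\rho)}(\mathbf y)\,\mathbf 1_{b(j,\rho)}\otimes\mathbf c_j. \tag{2}$$

The score $h_i$ equals $\frac1R\sum_\rho W_{(i,\rho)}$ plus interference of size at most $M\cdot\frac1{6M}=\frac16$. By (1), the model is faithful. Its dimension is $O(RqM^2\log K)$, each $\mathbf v_i$ is a unit vector, and

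$$\|\phi(\mathbf y)\|_2^2\le\frac1R\sum_eW_e\Big(W_e+\frac16\Big)\le\frac{7s}6.$$

The choice $R=q=1$, $W_{(j,1)}=y_j$, $M=s$ recovers the linear model of [1].

### 3.2 Balancing with Low Degree

**Thinning.** Suppose all loads are at most $M$. Multiply each weight in a bucket of load $\ell$ by $1-\ell/M$. The new load is $\ell(1-\ell/M)\le M/4$. Doubling the degree thus divides the load bound by four, which is exactly the rate we need. This step is the doubling formula for Chebyshev polynomials in another form.

**Promotion.** Thinning can erase a label if many of its buckets are nearly full. We therefore pass the removed weight to a new level, but only for labels that lost a noticeable amount. Expansion guarantees that such labels are few. The promoted weight stays in the same buckets, so it obeys the load bound already reached. The degree spent on earlier thinning is therefore not spent again.

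Algorithm 1 combines the two steps. For $m<s$, its parameters are

$$J=\lceil\log_4(s/m)\rceil,\quad L=\Big\lceil\frac{2\log(12s)}{\log m}\Big\rceil,\quad n=\lceil\log_2s\rceil,\quad a=12JLn,$$

$$\sigma(z)=\big(1-(1-z)^a\big)^n,\qquad M_{t,k}=\binom{t+k}{t}4^{-k}s.$$

---

**Algorithm 1** Polynomial load balancing

1. **Input:** $\mathbf y$. Set $w^{0,0}_{(j,\rho)}\leftarrow y_j$ and all other $w^{t,k}_e\leftarrow0$.
2. **For** $t=0,\dots,L-1$, and within this **for** $k=0,\dots,J-1$, compute for all buckets $b$ and edges $e=(j,\rho)$:
   - the load $\ell_b\leftarrow\sum_{e:\,b(e)=b}w^{t,k}_e$;
   - the removed weight $u_e\leftarrow w^{t,k}_e\,\ell_{b(e)}/M_{t,k}$ and its average $z_j\leftarrow\frac1R\sum_\rho u_{(j,\rho)}$;
   - (thinning) $w^{t,k+1}_e\leftarrow w^{t,k+1}_e+w^{t,k}_e-u_e$;
   - (promotion) $w^{t+1,k}_e\leftarrow w^{t+1,k}_e+u_e\,\sigma(z_j)$.
3. **Return** $W_e=\sum_{t<L}w^{t,J}_e$.

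---

**Theorem 3.1.** *Let $s$ be sufficiently large, $K\ge s$ and $\log^{15}s\le m<s$. Put $E(m)=(\log s)^{C\log s/\log m}$. For suitable maps $\kappa_\rho$, Algorithm 1 and (2) give a faithful model such that:*

1. *The degree is at most $\sqrt{s/m}\;E(m)$.*
2. *The dimension is at most $sm\,E(m)\log^2K$.*
3. *$\|\mathbf v_i\|_2=1$ for all $i$, and $\|\phi(\mathbf y)\|_2^2\le7s/6$ on $\mathcal Y$.*

The proof is in Appendix B. These models meet the score and norm requirements of [1, Theorem 2.1] whenever $d\le s^2\log K$. We do not claim that theorem's bound on inner products between label embeddings.

## 4 Comparison with Previous Work

Call a model *large-margin* if its label embeddings are unit vectors, $\|\phi\|_2=O(\sqrt s)$ on $\mathcal Y$, relevant scores are at least $\frac23$, and irrelevant scores are at most $\frac13$. After normalization, this is a margin of the optimal order $s^{-1/2}$ [3]. Such a model has $\Lambda=O(\sqrt s)$, so item 2 of Theorem 2.1 applies to it. Table 1 collects the bounds.

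| Embedding | Requirement | Lower bound | Upper bound |
|---|---|---|---|
| Linear | exact or faithful | $\Omega(s^2\log K/\log s)$ [2] | $O(s^2\log K)$ [1] |
| Unrestricted | exact | $\Omega(s)$ | $2s+1$ [5] |
| Unrestricted | large-margin | $\Omega(s\log K)$ [3] | $O(s\log K)$ [3] |
| Degree $r$ (ours) | faithful | $\Omega(s+s^2/r^2)$ | $(s+s^2/r^2)\,s^{o(1)}\log^2K$ |
| Degree $r$ (ours) | large-margin | $\Omega(s+s^{3/2}/r^2)$ | as for faithful |
| Degree $r$ (ours) | exact | $\Omega(s+(s/r^2)^{4/3})$ | as for faithful |

Table 1: Embedding dimension needed for all label sets of size at most $s$, stated for $K\ge s^6$.

## 5 Conclusions

For faithful models with $K\ge s^3$, we determined the trade-off between degree and dimension up to a factor $s^{o(1)}\log^2K$. Degree $r$ saves a factor of about $r^2$ over the bound of [1], until the dimension is nearly linear in $s$. The construction is asymptotic, and we make no claim about its practical performance. For exact models of unbounded spread, our bounds do not match. At constant degree $r\ge2$ and polynomial $K\ge s^6$, the exponent of $s$ lies between $4/3$ and $2$, and we leave its value open.

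# Supplementary Material

## A Limits of Low-Degree Embeddings

We use three standard facts. The first two are in [13, Section 5.1]. The third follows from Cauchy–Schwarz applied to the singular values.

- **Bernstein–Szegő.** A real trigonometric polynomial $Q$ of degree at most $N$ with $|Q|\le1$ satisfies $(Q')^2\le N^2(1-Q^2)$.
- **Markov.** A polynomial of degree at most $r$ that maps $[0,1]$ into $[0,1]$ has derivative at most $r^2$ in absolute value on $[0,1]$.
- **Rank bound.** Every real square matrix satisfies $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\,\|M\|_F^2$.

Fix an exact model and put $f_i=h_i-\tau_i$. We may take $\phi$ to be multilinear, since replacing $y_j^k$ by $y_j$ preserves its values on $\mathcal Y$. We may also multiply each $f_i$ by its own positive constant.

Items 2 and 3 of Theorem 2.1 hold trivially, for small $c$, if $s<32$ or $r>s/2$. In the lemmas below we therefore assume $s\ge32$ and $r\le s/2$. Define

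$$\beta=s/16,\qquad \Delta=\{\mathbf p\in[0,\tfrac12]^K:\|\mathbf p\|_1\le\beta\}.$$

### A.1 Passing to Fractional Label Vectors

**Lemma A.1.** *Let $f$ be multilinear of degree at most $r$. If $f\ge0$ on all binary vectors with at most $s-1$ ones, then $f\ge0$ on $\Delta$.*

*Proof.* Identify binary vectors with sets. Let $Y$ contain each $j$ independently with probability $p_j$, so that $f(\mathbf p)=\mathbb Ef(Y)$. Put

$$F=\sum_{|A|\le r}f(A)\prod_{j\in A}p_j\ \ge0.$$

Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, we have $\Pr[Y=A]\ge e^{-2\beta}\prod_{j\in A}p_j$. Hence $\mathbb E[f(Y);|Y|<s]\ge e^{-2\beta}F$.

By Möbius inversion,

$$f(Y)=\sum_{B\subseteq Y,\,|B|\le r}\ \sum_{A\subseteq B}(-1)^{|B\setminus A|}f(A)\ \ge\ -\sum_{A\subseteq Y,\,|A|\le r}2^{|Y\setminus A|}f(A).$$

Fix $A$ with $|A|\le r$. The variable $X=|Y\setminus A|$ is independent of the event $A\subseteq Y$, and $|Y|\ge s$ implies $X\ge s/2$. Moreover,

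$$\mathbb E[2^X;X\ge s/2]\le2^{-s/2}\,\mathbb E4^X\le2^{-s/2}e^{3\beta}.$$

Thus $f(\mathbf p)\ge(e^{-2\beta}-2^{-s/2}e^{3\beta})F$. This is nonnegative because $\frac5{16}<\frac12\log2$. ∎

Define $G_i(\mathbf p)=-f_i(\mathbf p)|_{p_i=0}$, a polynomial that does not depend on $p_i$. Lemma A.1 applies to both $G_i$ and $f_i|_{p_i=1}$. On $\Delta$ we therefore have

$$G_i\ge0,\qquad \partial_if_i=f_i|_{p_i=1}+G_i\ \ge\ G_i. \tag{3}$$

We also note that if a multilinear $G$ satisfies $0\le G\le1$ on $\Delta$, then

$$|\partial_jG(\mathbf p)|\le2\quad\text{for all }\mathbf p\in\Delta\text{ with }\|\mathbf p\|_1\le\beta-\tfrac12. \tag{4}$$

Indeed, $G$ is affine in $p_j$, and $p_j$ can range over $[0,\frac12]$ without leaving $\Delta$.

### A.2 Bounding the Jacobian

**Lemma A.2.** *Let $G$ be multilinear of degree at most $r$, with $0\le G\le1$ on $\Delta$. Suppose that $\mathbf p\in\Delta$ has $p_j=\alpha\le\frac14$ for all $j$ in a set $U$, that $\alpha|U|\ge\frac12$, and that $\|\mathbf p\|_1+\alpha|U|\le\beta$. Then*

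$$\sum_{j\in U}(\partial_jG(\mathbf p))^2\le8\beta+\frac{2r^2G(\mathbf p)}{\alpha\beta}.$$

*Proof.* Let $\mathbf g$ agree with $\nabla G(\mathbf p)$ on $U$ and vanish elsewhere. We may assume $\|\mathbf g\|_2^2>8\beta$. Put $\mathbf x=\sqrt{\beta/2}\,\mathbf g/\|\mathbf g\|_2$. By (4), $x_j^2\le\frac14$ for all $j$. Consider the curve

$$p_j(\theta)=(\sqrt{p_j}\cos\theta+x_j\sin\theta)^2.$$

Each coordinate is at most $p_j+x_j^2\le\frac12$. For $j\in U$, the cross term is at most $\alpha\cos^2\theta+x_j^2\sin^2\theta$, and for $j\notin U$ it is zero. Consequently

$$\|\mathbf p(\theta)\|_1\le(\|\mathbf p\|_1+\alpha|U|)\cos^2\theta+2\|\mathbf x\|_2^2\sin^2\theta\le\beta.$$

So the curve stays in $\Delta$, and $P(\theta)=G(\mathbf p(\theta))$ is a trigonometric polynomial of degree at most $2r$ with values in $[0,1]$. Bernstein–Szegő applied to $2P-1$ gives $P'(0)^2\le4r^2G(\mathbf p)$. Finally,

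$$P'(0)=2\sqrt\alpha\,\mathbf g^\top\mathbf x=\sqrt{2\alpha\beta}\,\|\mathbf g\|_2.\qquad∎$$

**Lemma A.3.** *Suppose $G_i\le1$ on $\Delta$ for all $i$. Let $T\subseteq[K]$, let $\mathbf p\in\Delta$ have $p_j=\alpha$ on $T$, and put $\nu=\alpha|T|$. Assume that*

$$\nu\ge1,\qquad\|\mathbf p\|_1+\nu\le\beta,\qquad G_i(\mathbf p)\ge\varepsilon>0\ \text{ for all }i\in T,\qquad|T|\ge256\beta d/\varepsilon^2.$$

*Then $d\ge\varepsilon\nu\beta/(96r^2)$.*

*Proof.* Since $\varepsilon\le1$, the assumptions give $|T|\ge4d$ and $\alpha\le\varepsilon/(256d)$. For $Z\subseteq T$, let $\mathbf p^Z$ be $\mathbf p$ with the coordinates in $Z$ set to zero. If $|Z|\le2d$ and $i\in T$, then (4) gives

$$|G_i(\mathbf p^Z)-G_i(\mathbf p)|\le4d\alpha\le\tfrac12G_i(\mathbf p). \tag{5}$$

Choose a uniformly random $I\subseteq T$ of size $2d$. The matrix $(\partial_jf_i(\mathbf p^I))_{i,j\in I}$ has entries $\mathbf v_i^\top\partial_j\phi(\mathbf p^I)$, so its rank is at most $d$. By (3) and (5), its $i$-th diagonal entry is at least $G_i(\mathbf p)/2$. Since $p^I_i=0$, its off-diagonal entries are $-\partial_jG_i(\mathbf p^I)$.

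Divide each row by its diagonal entry. By the rank bound, the resulting matrix has squared Frobenius norm at least $4d$. The diagonal contributes $2d$, so the off-diagonal entries have mean square at least $1/(2d)$. For a uniformly random ordered pair $i\ne j$ in $I$, it follows that

$$\frac1{2d}\le\mathbb E\,\frac{4\,(\partial_jG_i(\mathbf p^I))^2}{G_i(\mathbf p)^2}. \tag{6}$$

Let $Z=I\setminus\{j\}$. Multilinearity gives $\partial_jG_i(\mathbf p^I)=\partial_jG_i(\mathbf p^Z)$. Conditionally on $(Z,i)$, the index $j$ is uniform on $U=T\setminus Z$, and $|U|\ge|T|/2$. Apply Lemma A.2 at $\mathbf p^Z$ and use (5):

$$\mathbb E\big[(\partial_jG_i(\mathbf p^Z))^2\mid Z,i\big]\le\frac{16\beta}{|T|}+\frac{6r^2G_i(\mathbf p)}{\nu\beta}.$$

Substituting into (6) yields

$$\frac1{2d}\le\frac{64\beta}{\varepsilon^2|T|}+\frac{24r^2}{\varepsilon\nu\beta}\le\frac1{4d}+\frac{24r^2}{\varepsilon\nu\beta}.\qquad∎$$

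### A.3 Proof of Theorem 2.1

**Item 1.** If $d<s$, there is a nontrivial relation $\sum_{i\le s}\lambda_i\mathbf v_i=0$, so $\sum_{i\le s}\lambda_if_i$ is constant. At the label set $\{i:\lambda_i>0\}$, every term is nonnegative, and those with $\lambda_i<0$ are positive. At $\{i:\lambda_i<0\}$, every term is nonpositive, and those with $\lambda_i>0$ are negative. The two values differ, a contradiction.

**Item 2.** Scale each $f_i$ so that $-f_i(\mathbf y)\in[1/\Lambda,1]$ for all $\mathbf y\in\mathcal Y$ with $y_i=0$. Lemma A.1, applied to $G_i-1/\Lambda$ and $1-G_i$, gives $1/\Lambda\le G_i\le1$ on $\Delta$.

If $K<256\beta d\Lambda^2$, then $d>K/(16s\Lambda^2)$. Otherwise, apply Lemma A.3 with $T=[K]$, $\alpha=\beta/(2K)$ and $\varepsilon=1/\Lambda$. It gives $d\ge\beta^2/(192\Lambda r^2)$.

**Item 3.** Suppose $d<c(s/r^2)^{4/3}$ for a sufficiently small $c$. Then $d^3r^8<c^3s^4$. Since $d\ge s$, also $s>r^8/c^3$, so we may assume $\beta\ge96r^2$. As $G_i(\mathbf 0)>0$, we can scale each $f_i$ so that $\max_\Delta G_i=1$.

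*Step 1: a point where many $G_i$ are large.* For each label $k$, multiply a maximizer of $G_k$ by $1-1/\beta$ to obtain $\mathbf p^{(k)}$. Then $\|\mathbf p^{(k)}\|_1\le\beta-1$. Markov's inequality on the segment from $\mathbf 0$ to the maximizer gives $G_k(\mathbf p^{(k)})\ge1-r^2/\beta\ge\frac34$.

Choose a uniformly random set $A$ of $\lfloor K/(8\beta)\rfloor\ge K/s$ labels. Let $\mathbf q^{(k)}$ be $\mathbf p^{(k)}$ with the coordinates in $A$ set to zero. By (4), and because $G_k$ does not depend on coordinate $k$,

$$G_k(\mathbf q^{(k)})\ge\frac34-2\sum_{j\in A\setminus\{k\}}p^{(k)}_j.$$

Conditionally on $k\in A$, the sum has mean at most $\frac18$. We can thus fix $A$ so that the matrix $N=(G_i(\mathbf q^{(k)}))_{i,k\in A}$ has trace at least $|A|/2$.

Since $\mathbf q^{(k)}$ vanishes on $A$, we have $N_{ik}=\tau_i-\mathbf v_i^\top\phi(\mathbf q^{(k)})$. So $N$ has rank at most $d+1\le2d$. By the rank bound, some column has squared norm at least $|A|/(8d)$.

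Put $\varepsilon_0=1/(4\sqrt d)$. Entries below $\varepsilon_0$ contribute at most $|A|/(16d)$ to this squared norm, and all entries lie in $[0,1]$. We obtain a point $\mathbf q\in\Delta$ and a set $T_0$ such that

$$|T_0|\ge\frac K{16sd}\ge\beta,\qquad q_i=0\ \text{ and }\ G_i(\mathbf q)\ge\varepsilon_0\quad\text{for all }i\in T_0.$$

*Step 2: moving mass onto these labels.* For $x\in[0,1]$, let

$$\mathbf p(x)=(1-x)\,\mathbf q+\frac{x\beta}{2|T_0|}\mathbf 1_{T_0},$$

where $\mathbf 1_{T_0}$ is the indicator vector. Then $\mathbf p(x)\in\Delta$ and $\|\mathbf p(x)\|_1+x\beta/2\le\beta$.

For $k=1,\dots,r+1$, put $\theta_k=\frac{(2k-1)\pi}{2(r+1)}$ and $x_k=\sin^2(\theta_k/2)\ge k^2/(16r^2)$. These are the Chebyshev nodes of $[0,1]$. The Lagrange basis polynomial of $x_k$ has absolute value $\cot(\theta_k/2)/(r+1)\le2/k$ at $0$. Interpolating the nonnegative polynomial $x\mapsto G_i(\mathbf p(x))$ gives, for $i\in T_0$,

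$$\varepsilon_0\le\sum_{k=1}^{r+1}\frac2k\,G_i(\mathbf p(x_k)).$$

Because $\sum_kk^{-3/2}<3$, every $i\in T_0$ has an index $k$ with $G_i(\mathbf p(x_k))\ge\varepsilon_0/(6\sqrt k)$. For the same reason, some index $k$ works for a set $T\subseteq T_0$ of size at least $|T_0|/(3k^{3/2})$.

*Step 3: conclusion.* We apply Lemma A.3 to $T$ and $\mathbf p(x_k)$ with $\varepsilon=\varepsilon_0/(6\sqrt k)$. The mass on $T$ satisfies

$$\frac{x_k\beta}2\ \ge\ \nu\ \ge\ \frac{x_k\beta}{6k^{3/2}}\ \ge\ \frac{\sqrt k\,\beta}{96r^2}\ \ge\ 1.$$

The condition on $|T|$ holds if $K\ge48\cdot9216\,s^2d^3k^{5/2}$. For small $c$, this follows from $k\le2r$, $d^3r^8<c^3s^4$ and $K\ge s^6$. The lemma gives

$$d\ge\frac{\varepsilon_0\beta^2}{6\cdot96^2\,r^4}.$$

Hence $d^{3/2}\ge c's^2/r^4$ for an absolute constant $c'$ that does not depend on $c$. For small $c$ this is a contradiction. ∎

## B Analysis of the Load-Balanced Embedding

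In addition to the parameters of Section 3.2, put

$$\eta=\frac1{4a},\qquad g=\lceil\log(3K)\rceil,\qquad R=\frac{2g}\eta,\qquad q=\Big\lceil\frac{110\,s}{\eta^3m}\Big\rceil.$$

We need a standard expansion property of random graphs.

**Lemma B.1.** *There are maps $\kappa_1,\dots,\kappa_R$ such that, for every set $H$ of buckets with $|H|+g\le\eta^2Rq/55$, at most $|H|/g$ labels have $\eta R$ or more edges into $H$.*

*Proof.* Choose all values $\kappa_\rho(j)$ independently and uniformly. Let $x\ge1$ be an integer with $h=gx\le\eta^2Rq/55$. The number of edges from $x$ fixed labels to $h$ fixed buckets is a sum of independent indicators with mean $xh/q$. By the Chernoff bound, it reaches $2h$ with probability at most $(\mathrm ex/(2q))^{2h}=(\mathrm eh/(\eta Rq))^{2h}$, where $\mathrm e$ is Euler's number. A union bound over the labels and buckets gives probability at most

$$K^x\Big(\frac{\mathrm eRq}h\Big)^h\Big(\frac{\mathrm eh}{\eta Rq}\Big)^{2h}=K^x\Big(\frac{\mathrm e^3h}{\eta^2Rq}\Big)^h\le K^x\mathrm e^{-gx}\le3^{-x}.$$

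The sum over $x$ is less than one, so we can fix maps for which none of these events occurs.

The claim is trivial for empty $H$. Otherwise take $x=\lceil|H|/g\rceil$ and enlarge $H$ to $gx$ buckets. If $x$ labels each had at least $\eta R=2g$ edges into $H$, one of the excluded events would occur. So there are at most $x-1\le|H|/g$ such labels. ∎

*Proof of Theorem 3.1.* Use these maps and fix $\mathbf y\in\mathcal Y$. We call $(t,k)$ a *cell* and $t$ its *level*. Each cell receives all of its weight before the algorithm processes it.

**Loads.** We show by induction on $t+k$ that the weights in cell $(t,k)$ are nonnegative, satisfy $w^{t,k}_{(j,\rho)}\le y_j$, and have loads at most $M_{t,k}$. This is clear at $(0,0)$.

When the claim holds in a processed cell, we have $0\le u_e\le w^{t,k}_e$ and $z_j,\sigma(z_j)\in[0,1]$. The cell therefore passes on nonnegative weights, and for each edge it passes on at most what it received. The total weight of an edge $(j,\rho)$ on the diagonal $t+k=\text{const}$ thus never increases, and so is at most $y_j$.

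Thinning contributes load at most $M_{t,k-1}/4$ to cell $(t,k)$, and promotion contributes at most $M_{t-1,k}$. Reading terms with a negative index as zero, Pascal's rule gives

$$M_{t,k-1}/4+M_{t-1,k}=M_{t,k}.$$

This completes the induction.

Since $4^{-J}s\le m$ and $\binom{t+J}t\le(J+1)^t$, the output $W$ has loads at most

$$M=L(J+1)^Lm.$$

No weight is ever created, so also $0\le W_{(j,\rho)}\le y_j$.

**Promoted weight.** Let $N_t$ be the total weight that enters level $t$, summed over all edges. Thus $N_t\le N_0\le Rs$, and every cell of level $t$ has total weight at most $N_t$.

Fix a processed cell $(t,k)$. Since $k<J$, we have $M_{t,k}\ge m$. Let $H=\{b:\ell_b>\eta M_{t,k}\}$. Then $|H|\le N_t/(\eta m)$, and

$$|H|+g\le\frac{2Rs}{\eta m}\le\frac{\eta^2Rq}{55}.$$

By Lemma B.1, at most $|H|/g$ labels have $\eta R$ or more edges into $H$. Together they promote weight at most $R|H|/g\le2N_t/(\eta^2m)$.

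For any other label $j$, the edges into $H$ contribute at most $\eta$ to $z_j$. Its remaining edges each have $u_e\le\eta$. So $z_j\le2\eta$, and

$$\sigma(z_j)\le(az_j)^n\le2^{-n}\le1/s.$$

These labels together promote weight at most $N_t/s$. Summing over the $J$ processed cells of the level gives

$$N_{t+1}\le\frac{3J}{\eta^2m}N_t\le\frac{N_t}{\sqrt m}.$$

The last step holds for large $s$, because $3J/\eta^2=48Ja^2=O(\log^7s)$ and $m\ge\log^{15}s$. By the choice of $L$,

$$N_L\le Rs\,m^{-L/2}\le R/12.$$

**Lost weight.** A relevant label $j$ starts with total weight $R$. Weight that is not returned either enters level $L$ or is discarded during promotion. The first loss is at most $N_L\le R/12$. In each of the $JL$ processed cells, the second loss is

$$Rz_j\big(1-\sigma(z_j)\big)\le Rn\,z_j(1-z_j)^a\le\frac{Rn}a=\frac R{12JL}.$$

So the label keeps weight at least $5R/6$, and $W$ is $M$-balanced. By Section 3.1, the model is faithful and satisfies item 3.

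**Degree.** If the weights in a cell have degree at most $D$, then $u_e$ and $z_j$ have degree at most $2D$. The thinned weights have degree at most $2D$, and the promoted weights have degree at most $(2+2an)D$. By induction,

$$\deg w^{t,k}_e\le2^k(2+2an)^t.$$

Now $2^J\le2\sqrt{s/m}$, $an=O(\log^4s)$ and $L=O(\log s/\log m)$. This proves item 1.

**Dimension.** We have $R=O(a\log K)$ and $q=O(a^3s/m)$. Therefore

$$d=O(RqM^2\log K)=O\big(a^4L^2(J+1)^{2L}\,sm\log^2K\big),$$

which proves item 2. ∎

## C The Degree–Dimension Trade-off

*Proof of Theorem 2.2.* Item 1 follows from items 1 and 2 of Theorem 2.1, because $\Lambda\le3$ and $K/s\ge s^2$.

For the upper bounds, choose $m_0\in[\log^{15}s,\,s)$ and put

$$E_0=E(m_0),\qquad m=\max\{m_0,\ sE_0^2/r^2\}.$$

If $m<s$, then $E(m)\le E_0$, so Theorem 3.1 gives degree at most $r$ and dimension at most $smE_0\log^2K$. If $m\ge s$, the linear model at the end of Section 3.1 has dimension $O(s^2\log K)$ and meets the same bound. In both cases the norm conditions hold, and

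$$d_r(K,s)\le\big(s\,m_0E_0+E_0^3\,s^2/r^2\big)\log^2K.$$

For item 2, take $\log m_0=\sqrt{\log s\,\log\log s}$, so that $E_0=m_0^C$. For item 3, take $m_0=s^{2\gamma}$. Then $E_0=(\log s)^{C/(2\gamma)}$, and $r\le s^{1/2-\gamma}$ gives $sm_0\le s^2/r^2$. Enlarging $C$ completes the proof. ∎
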